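\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\title{The size of matrix entries in the $p$-adic recovery of a sparse integer vector.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
The algorithm of \cite{R} recovers an integer vector with at most $m/2$ non-zero coordinates from measurements which, modulo a prime $p$, linearly determine its first $m$ weighted power sums. We bound from below the entries of every integer matrix with this property. For vectors of length $p$, $n$ measurements and $\ln p\le m\le p/\ln p$, some entry has absolute value at least $cp^{m/n}/(\sqrt n\ln p)$. We also construct matrices showing that, for $n\sim\lambda m$ with fixed $1<\lambda\le2$, the bound is sharp up to a factor $p^{o(1)}$ at both ends of this range: for $m=p^{o(1)}$ and for $m\sim p/\ln p$.
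\end{abstract}

Let $x\in\Z^N$ have at most $m/2$ non-zero coordinates, and suppose that we observe $y=\Phi x$ for an integer matrix $\Phi=(\phi_{ij})$. One would like to have few rows, a small value of $|\Phi|=\max|\phi_{ij}|$, and a fast way to find $x$. The question about the size of the entries was raised in \cite{FKS}; see also \cite{K}, \cite{KS}, \cite{R2}.

Konyagin and Sudakov \cite{KS} constructed $m\times p$ matrices, $p$ prime, with $\phi_{ij}\equiv k_jj^{i-1}\pmod p$ and $|\Phi|\le p^{1-1/m}$. Ryutin \cite{R} gave a fast $p$-adic recovery algorithm for them. We ask how far the bound $p^{1-1/m}$ can be lowered while this algorithm remains applicable.

The algorithm needs only the following property. Let $F=\mathbb F_p$, $1\le m\le N\le p$ and $n\ge m$. Call an integer $n\times N$ matrix $\Phi$ {\it $m$-admissible modulo $p$} if there is an $m\times n$ matrix $G$ over $F$ such that
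\begin{equation}\label{adm}
G\Phi=\bigl(k_j\alpha_j^{\,l}\bigr)_{0\le l<m,\ 1\le j\le N}\quad\text{over }F,
\end{equation}
where the $\alpha_j\in F$ are distinct, the $k_j\in F$ are non-zero, and $0^0=1$. For such a matrix $Gy$ consists of the sums $\sum_jk_j\alpha_j^{\,l}x_j$ modulo $p$. From them the main step of \cite{R} (the Berlekamp--Massey algorithm and root finding) obtains the vector $\xi$ of absolutely least residues of $x$. Then $(y-\Phi\xi)/p$ is the measurement of $(x-\xi)/p$, and the step is repeated. Multiplication by $G$ costs $O(mn)$ field operations for each $p$-adic digit. We write $K(m,n,p)$ for the minimum of $|\Phi|$ over all $n\times p$ matrices that are $m$-admissible modulo $p$. Thus $K(m,m,p)\le p^{1-1/m}$.

The closest earlier lower bound is Theorem 1.2 of \cite{KS}: if all maximal minors of an integer $m\times N$ matrix are non-zero, its entries are at most $k$ in absolute value, $k$ is large and $m\ge\ln k$, then $N\le100km\sqrt{\ln k}$. For admissible matrices with $n=m$ this gives a bound of order $N/m$, up to a logarithmic factor. When $N/m$ is fixed, the condition on minors alone allows bounded entries \cite{FKS}.

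We use two known facts. The first is Hoeffding's inequality: a sum of $t$ independent random variables with values in $\{0,1\}$ differs from its mean by more than $\eta t$ with probability at most $2e^{-2\eta^2t}$. The second is a special case of a theorem of Friedlander \cite{F} (see also the introduction of \cite{AGP}): there is $\gamma>0$ such that, for all large $B$, there are at least $\gamma B/\ln B$ primes $q\le B$ for which $q-1$ has no prime factor greater than $\sqrt B$.

\begin{theorem}
There is an absolute constant $c>0$ such that, if $N\ge2$ and $m\ge\ln N$, then every $n\times N$ matrix $\Phi$ which is $m$-admissible modulo $p$ satisfies
\begin{equation}\label{low}
|\Phi|\ge c\,\frac{N\,p^{m/n-1}}{\sqrt n\;m^{m/N}\ln N}.
\end{equation}
\end{theorem}

For $m\le N/\ln N$ the factor $m^{m/N}$ is at most $e$. If in addition $n=m$, we get $|\Phi|\ge c'N/(\sqrt m\ln N)$ whatever the prime $p$ is. So for admissible matrices the bound of \cite{KS} is improved by a factor $\sqrt m$, up to logarithms. The next theorem shows that $\sqrt n$ in \eqref{low} cannot be replaced by a smaller power of $n$.

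\begin{theorem}
We always have $K(m,n,p)\le2p^{m/n}$. Moreover, for every $\eps\in(0,1)$ there are $\delta>0$ and $p_0$ such that
\begin{equation}\label{up}
K(m,n,p)\le p^{\max\{m/n-1/2,\,0\}+\eps}
\end{equation}
whenever $p\ge p_0$, $\ p^{1-\delta/\ln\ln p}\le m\le p$ and $n\ge(1+\eps)m$.
\end{theorem}

In this range of $m$, an arbitrarily small fixed proportion of extra rows lowers the entries from $p^{1-1/m}$ to $p^{1/2+\eps}$. The two theorems and the trivial bound $K\ge1$ immediately give the exact exponent in two cases.

\begin{corollary}
Let $p\to\infty$ and $n/m\to\lambda$, where $1<\lambda<\infty$.

{\rm(a)} If $m\ge\ln p$ and $m=p^{o(1)}$, then $K(m,n,p)=p^{1/\lambda+o(1)}$.

{\rm(b)} If $m=o(p)$ and $\ln(p/m)=o(\ln p/\ln\ln p)$, then
$$K(m,n,p)=p^{\max\{1/\lambda-1/2,\,0\}+o(1)}.$$
\end{corollary}

Here is the plan of the proofs. Steps 1--3 give Theorem 1. As in \cite{KS}, we take random integer combinations of the rows. If $|\Phi|$ is small, they produce many polynomials with small values. All these polynomials satisfy one differential equation of order at most $m/\ln N$, and this limits their number. The equation is found by the interpolation with hidden derivatives of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ}, with multiplicities that vary as in \cite{KV}. The method is applied in \cite{BCPZZ}, \cite{J} with one, or a bounded number of, allowed values at each point. Here that number can be of order $N/\ln N$, and the main task is to count the interpolation conditions accurately enough. Steps 4--6 give Theorem 2. We write the Vandermonde matrix over $F$ as a matrix of low rank plus a sparse matrix, and then spread every large entry of the sparse matrix over many rows.

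\medskip
1. {\bf The differential equation.} Since $|\Phi|\ge1$, inequality \eqref{low} holds with a small $c$ if $N$ is bounded or $m>N/2$. So let $N$ be large and $\ln N\le m\le N/2$. Put
$$
d=\Bigl\lfloor\frac m{\ln N}\Bigr\rfloor,\qquad D=d(\ln d+3),\qquad
\sigma=\frac{N}{2400\,m}\,d^{\,1-m/N}.
$$
Then $1\le d<m$, $d\ge m/(2\ln N)$, and
\begin{equation}\label{par}
1\le\frac{N}{4800\,m^{m/N}\ln N}\le\sigma\le\frac N{2400},\qquad
\frac{dN}m+D<N\le p.
\end{equation}
Let $\cL$ be the set of $f\in F[X]$, $\deg f<m$, for which there is $v\in\Z^N$ with
\begin{equation}\label{small}
v_j\equiv k_jf(\alpha_j)\pmod p\quad(1\le j\le N),\qquad \|v\|_1\le\sigma N.
\end{equation}
For $Q\in F[X,Y_0,\dots,Y_d]$ write $Q[f]=Q(X,f,f',\dots,f^{(d)})\in F[X]$. The total degree of $Q$ in the variables $Y_i$ is called its $Y$-degree. We prove that {\it there is $Q\ne0$ of $Y$-degree less than $N$ such that $Q[f]=0$ for all $f\in\cL$.}

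For a tuple $u=(u_1,u_2,\dots)$ of non-negative integers put $|u|=\sum u_i$ and $w(u)=\sum iu_i$. For an integer $W\ge0$, let $U(W)$ be the number of $d$-tuples with $w(u)\le W$ and $|u|\le D$, and let $U^*(W)$ be the number of all $(d+1)$-tuples with $w(u)\le W$. We look for $Q$ in the span of the monomials
$$
X^aY_0^bY_1^{u_1}\cdots Y_d^{u_d},\qquad
0\le a<dN,\quad 0\le b\le dN/m,\quad |u|\le D,\quad w(u)\le W,
$$
where $W$ is chosen below. There are more than $(d^2N^2/m)\,U(W)$ of them. Every such $Q$ has $Y$-degree less than $N$, and $\deg Q[f]<2dN+Dm$ if $\deg f<m$.

Put $\mu=3d+Dm/N$ and $\mu_s=\mu-d|s|/\sigma$ for $s\in\Z$. For each $j\le N$ and each $s\in\Z$ substitute into $Q$
\begin{equation}\label{sub}
X=\alpha_j+T,\qquad
Y_0=\frac s{k_j}-\sum_{i=1}^d\frac{(-T)^i}{i!}\,Y_i+T^{d+1}Y_{d+1},
\end{equation}
and require the coefficient of $T^t$ to vanish for all integers $0\le t<\mu_s$. This coefficient is a polynomial in $Y_1,\dots,Y_{d+1}$. Its exponent tuples $u$ satisfy $w(u)\le W+t$, because in \eqref{sub} each $Y_i$ comes with the factor $T^i$. Hence we have imposed at most
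$$
E(W)=N\sum_{s\in\Z}\ \sum_{0\le t<\mu_s}U^*(W+t)
$$
homogeneous linear conditions on $Q$.

These conditions suffice. As $m\le p$, for $\deg f<m$ we have Taylor's formula
\begin{equation}\label{tay}
f(\alpha_j)=\sum_{i=0}^{m-1}\frac{(\alpha_j-X)^i}{i!}\,f^{(i)}(X).
\end{equation}
Let $f$ and $v$ satisfy \eqref{small}. By \eqref{tay}, relation \eqref{sub} holds with $s=v_j$, $Y_i=f^{(i)}(\alpha_j+T)$ for $0\le i\le d$, and some polynomial in $T$ in place of $Y_{d+1}$. So $Q[f]$ vanishes at $\alpha_j$ to order at least $\mu_{v_j}$. Since $\sum_j\mu_{v_j}\ge N\mu-dN=2dN+Dm$, we get $Q[f]=0$.

It remains to find $W$ with $E(W)\le(d^2N^2/m)\,U(W)$. We do this by averaging over $W$. Put $z=e^{-1/d}$ and $Z=\prod_{i=1}^d(1-z^i)^{-1}$. The numbers $z^{w(u)}/Z$ form a probability distribution on $d$-tuples, under which the $u_i$ are independent and
$$
\mathbb E\,u_i=\frac1{e^{i/d}-1}\le\frac di,\qquad
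\operatorname{Var}u_i=\frac1{4\sinh^2(i/2d)}\le\frac{d^2}{i^2}.
$$
Thus $|u|$ has mean at most $D-2d$ and variance at most $2d^2$. By Chebyshev's inequality $|u|\le D$ with probability at least $1/2$, so
$$
\Sigma:=\sum_{W\ge0}U(W)z^W\ge\frac Z{2(1-z)}.
$$
Since $z^{d+1}<1/2$, for every $t\ge0$ we obtain
$$
\sum_{W\ge0}U^*(W+t)z^W\le\frac{z^{-t}Z}{(1-z)(1-z^{d+1})}\le4e^{t/d}\,\Sigma.
$$
Furthermore,
$$
\sum_{0\le t<\mu_s}e^{t/d}\le2d\,e^{\mu/d}e^{-|s|/\sigma},\qquad
\sum_{s\in\Z}e^{-|s|/\sigma}\le1+2\sigma\le3\sigma,
$$
and $e^{\mu/d}\le e^{9/2}d^{\,m/N}<100\,d^{\,m/N}$. Together these give
$$
\sum_{W\ge0}E(W)z^W\le2400\,N\sigma d^{\,1+m/N}\,\Sigma
=\frac{d^2N^2}m\sum_{W\ge0}U(W)z^W.
$$
So a suitable $W$ exists. For it there are fewer conditions than unknowns, and we obtain $Q\ne0$.

\medskip
2. {\bf The number of solutions.} We show that
\begin{equation}\label{count}
|\cL|\le e^{11m}.
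\end{equation}
The reduction to non-singular solutions below is the one used in \cite{Ko}; bounds independent of the size of the field also appear in \cite{J}. We finish with the linear independence argument of \cite{RBG}.

Let $Q_0=Q$, and let $Q_{i+1}$ be the derivative of $Q_i$ with respect to the variable $Y_r$ of largest index that occurs in $Q_i$. The $Y$-degrees are less than $p$, so all these polynomials are non-zero. After fewer than $N$ steps we reach a non-zero polynomial in $X$ alone. Hence $\cL$ is covered by fewer than $N$ sets of the form
$$
\cL'=\{f\in\cL:\ P[f]=0,\ S[f]\ne0\},
$$
where $P\in F[X,Y_0,\dots,Y_r]$ has $Y$-degree less than $N$, $r\le d$, and $S=\partial P/\partial Y_r$.

Fix such a set. On $F[X,Y_0,\dots,Y_r]$ define the operators
$$
\cD_0=\frac{\partial}{\partial X}+\sum_{i<r}Y_{i+1}\frac{\partial}{\partial Y_i},\qquad
\cD=S\,\cD_0-(\cD_0P)\frac{\partial}{\partial Y_r}.
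$$
The operator $\cD$ raises the $Y$-degree by at most $N$. Let $f\in\cL'$. Differentiating $P[f]=0$ gives $S[f]f^{(r+1)}=-(\cD_0P)[f]$, and therefore $(\cD R)[f]=S[f]\,(R[f])'$ for every $R$. Put
$$
R_0=Y_0,\qquad R_{i+1}=S\,\cD R_i-2iR_i\,\cD S.
$$
By induction $R_i[f]=S[f]^{2i}f^{(i)}$, and $R_i$ has $Y$-degree at most $1+2iN$. So the polynomials
$$
A_j=\sum_{i=0}^{m-1}\frac{(\alpha_j-X)^i}{i!}\,S^{2(m-1-i)}R_i
$$
have $Y$-degree at most $2mN$, and by \eqref{tay} $A_j[f]=S[f]^{2m-2}f(\alpha_j)$ for all $f\in\cL'$.

By \eqref{par} and \eqref{small}, the set $\Omega_j=\{f(\alpha_j):f\in\cL\}$ has at most $2\sigma N+1\le N^2$ elements. For $g\in\cL'$ put
$$
B_g=\prod_{j=1}^m\ \prod_{\beta\in\Omega_j\setminus\{g(\alpha_j)\}}\bigl(A_j-\beta S^{2m-2}\bigr).
$$
A polynomial of degree less than $m$ is determined by $m$ values. Hence, for $f,g\in\cL'$, we have $B_g[f]\ne0$ exactly when $f=g$. It follows that the $B_g$ are linearly independent over $F(X)$. Their $Y$-degrees are at most $2m^2N^3<N^5$, so $|\cL'|\le N^{5(d+1)}$. Thus $|\cL|\le N^{5d+6}\le N^{11d}\le e^{11m}$.

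\medskip
3. {\bf End of the proof of Theorem 1.} We may assume that the rows of $\Phi$ are linearly independent modulo $p$. Indeed, deleting a row that depends on the others preserves admissibility and increases the right-hand side of \eqref{low}. The row space over $F$ then has $p^n$ elements. By \eqref{adm} it contains the subspace $\mathcal C=\{(k_jf(\alpha_j))_j:\deg f<m\}$, which has $p^m$ elements.

Put $h=\lfloor\sigma/(2|\Phi|\sqrt n)\rfloor$, so that $h\le p$, and suppose that $h\ge1$. Choose a row vector $a$ uniformly from $\{0,\dots,h-1\}^n$, and let $\bar a$ be its mean. Each coordinate of $a\Phi$ has variance at most $nh^2|\Phi|^2/12$. By Markov's inequality, at least half of all $a$ satisfy
$$
\|(a-\bar a)\Phi\|_1\le Nh|\Phi|\sqrt n\le\sigma N/2.
$$
The corresponding vectors $a\Phi$ are distinct modulo $p$, and at least $\frac12h^np^{m-n}$ of them lie in one coset of $\mathcal C$. Subtract one of the latter from each of them. The differences have $\ell_1$-norm at most $\sigma N$ and reduce to distinct elements of $\mathcal C$, so they give distinct elements of $\cL$.

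Now \eqref{count} yields $h^n\le2e^{11m}p^{n-m}$, whence $h\le e^{12}p^{1-m/n}$. This also holds if $h=0$. Therefore
$$
\frac{\sigma}{2|\Phi|\sqrt n}<h+1\le2e^{12}p^{1-m/n},
$$
and \eqref{low} follows from \eqref{par}. \qed

\medskip
4. {\bf Splitting residues into digits.} We claim that {\it for $1\le a\le b$ there is an $a\times b$ matrix $G_0$ over $F$ such that every vector of $F^a$ equals $G_0u$ for some $u\in\Z^b$ with $\|u\|_\infty\le2p^{a/b}$.}

The argument is standard. The claim is obvious if $2p^{a/b}>p$. Otherwise let $h=\lceil2p^{a/b}\rceil\le p$. The cube $\{0,\dots,h-1\}^b$ has $T\ge2p^a$ points, distinct modulo $p$. For a uniformly random $G_0$, the expected number of ordered pairs of its points with equal images is at most $T+T^2p^{-a}\le\frac32T^2p^{-a}$. By the Cauchy--Schwarz inequality, for some $G_0$ the image of the cube has at least $\frac23p^a$ elements. Then every vector of $F^a$ is a difference of two elements of the image, as required.

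Let $V=(j^{\,l})_{0\le l<m,\ j\in F}$. Applying the claim with $a=m$, $b=n$ to each column of $V$, we get $K(m,n,p)\le2p^{m/n}$.

\medskip
5. {\bf Decomposition of the Vandermonde matrix.} We prove that {\it for every $\eta>0$, all large $p$ and all $m\le p$, one can write $V=L+S$ over $F$, where}
\begin{equation}\label{rig}
\rank L\le p^{1-\eta^2/\ln\ln p}
\end{equation}
{\it and each column of $S$ has at most $p^{161\eta}$ non-zero entries.}

Dvir and Liu \cite{DL} obtained decompositions of this kind for Toeplitz and Hankel matrices over $\mathbb C$ and over a fixed finite field. Our field grows with the matrix, so we give a proof. The use of Fourier matrices and of primes $q$ with smooth $q-1$ comes from \cite{DL}. Factoring a Kronecker product and removing its atypical rows and columns follows \cite{AW}, \cite{A}.

{\bf Kronecker products.} Call a square matrix {\it simple} if, for some set $J$ of indices, all its non-zero off-diagonal entries lie in $J\times J^c$. Let $A_1,\dots,A_t$ be simple matrices of orders at most $B$, with sets $J_1,\dots,J_t$, and let $A=A_1\otimes\dots\otimes A_t$ have order $M$. For an index $u=(u_1,\dots,u_t)$ let $\nu(u)$ be the number of $i$ with $u_i\in J_i$. If $A_{uv}\ne0$, then $u$ and $v$ differ in exactly $\nu(u)-\nu(v)$ positions.

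By Hoeffding's inequality, $\nu(u)$ differs from its mean by more than $\eta t$ for at most $2Me^{-2\eta^2t}$ indices $u$. Replace the corresponding rows and columns of $A$ by zeros. This changes $A$ by a matrix of rank at most $4Me^{-2\eta^2t}$. In each remaining non-zero entry the two indices differ in at most $2\eta t$ positions, so every column keeps at most $2^tB^{2\eta t}$ non-zero entries.

{\bf Fourier matrices.} Let $q\ne p$ be a prime, with $p$ odd, and let a field $F'\supset\mathbb F_{p^2}$ contain an element $\omega$ of order $q$. Then $\cF_q=(\omega^{uv})_{u,v\in\Z/q\Z}$ is a product of $20$ simple matrices over $F'$.

Indeed, $\cF_q^4=q^2I$, and $X^4-q^2$ has four distinct roots $\theta_1,\dots,\theta_4$ in $\mathbb F_{p^2}$. Hence $\cF_q=\prod_{i=1}^4(I+(\theta_i-1)\Pi_i)$, where the $\Pi_i$ are the spectral projections. Consider one of them, $\Pi$. For a suitable splitting of the coordinates into two groups, its image has the form $\{(u,C_1u)\}$. The map $T_1(u,v)=(u,v-C_1u)$ takes the image to $\{(u,0)\}$. It takes the kernel to a complement of this subspace, which must have the form $\{(C_2v,v)\}$. With $T_2(u,v)=(u-C_2v,v)$ we get
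$$
I+(\theta-1)\Pi=T_1^{-1}T_2^{-1}\Delta\,T_2T_1
$$
for a diagonal matrix $\Delta$. All five factors are simple.

{\bf The choice of primes.} Put $B=(\ln p)^{3/2}$, and consider the primes $q\in(\sqrt B,B]$ for which $q-1$ has no prime factor greater than $\sqrt B$. By Friedlander's theorem their product exceeds $2p$ for large $p$. Choose $q_1,\dots,q_t$ among them, all distinct, with $2p\le M=q_1\cdots q_t\le2pB$. Since $B^{t/2}\le M\le B^t$, we have
\begin{equation}\label{tt}
t\ge\frac{2\ln p}{3\ln\ln p},\qquad 2^tB^{2\eta t}\le p^{4\eta+o(1)}.
\end{equation}
The least common multiple $\ell$ of the numbers $q_i-1$ is even, and $\ell\le B^{\sqrt B}$. So $F'=\mathbb F_{p^\ell}$ contains $\mathbb F_{p^2}$ and, by Fermat's theorem, elements of all the orders $q_i$. The matrix $\cF=\cF_{q_1}\otimes\dots\otimes\cF_{q_t}$ is the character table of $\Z/M\Z$ over $F'$. It is a product of $20$ Kronecker products of simple matrices.

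Let $g$ generate $F^*$. Define $\psi:\Z/M\Z\to F$ by $\psi(u)=g^{u(u-1)/2}$ for $0\le u<M$, and let $H=(\psi(u+v))_{u,v}$. Expanding $\psi$ in characters gives $H=\cF\Delta\cF$ with $\Delta$ diagonal. Replace each of the $40$ Kronecker products in this expression by its sparse part, one at a time. The ranks of the changes add up, and the bounds for the numbers of non-zero entries in a column multiply. So $H=L'+S'$ over $F'$, where $\rank L'\le160Me^{-2\eta^2t}$ and, by \eqref{tt}, each column of $S'$ has at most $p^{160\eta+o(1)}$ non-zero entries.

Apply an $F$-linear projection of $F'$ onto $F$ to all entries. This fixes $H$ and keeps the zeros of $S'$. The columns of $L'$ lie in a space of dimension $\ell\rank L'$ over $F$, so the image of $L'$ has rank at most
$$
B^{\sqrt B}\cdot320\,pB\,e^{-2\eta^2t}\le p^{1-\eta^2/\ln\ln p}.
$$
Here we used \eqref{tt} and $\sqrt B\ln B=o(\ln p/\ln\ln p)$.

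Finally, $(g^i)^l=\psi(i+l)/(\psi(i)\psi(l))$ for $0\le i\le p-2$, $0\le l<m$. Thus $V$ without the column $j=0$ is a submatrix of $H$ with rescaled rows and columns, and it inherits the decomposition. The column $j=0$ has one non-zero entry, and we put it into $S$.

\medskip
6. {\bf End of the proof of Theorem 2.} Zero rows can always be added, so we may assume that $(1+\eps)m\le n\le2m$. Apply step 5 with $\eta=\eps/400$, and put $\delta=\eta^2/2$. Below $\eps$ is fixed and $p\to\infty$; all estimates are uniform in $m$ and $n$. We need at most $n$ small integer rows whose span modulo $p$ contains the rows of both $L$ and $S$.

For $L$, take a basis of its row space and write its entries in binary. By \eqref{rig} and the lower bound on $m$, this gives $\lceil\log_2p\rceil\rank L=o(m)$ rows with entries $0$ and $1$.

For $S$, put $a=\lceil10/\eps\rceil$ and $b=\lfloor an/m\rfloor-1$. Then
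$$
a\le b\le2a,\qquad \frac{bm}a\le n-\frac ma,\qquad \frac ab\le\frac mn+\frac2a.
$$
Cut each column of $S$ into blocks of length $a$, padding the last block with zeros. Apply step 4 to every block, taking $u=0$ for the zero blocks. We obtain $S=G_1S_1$ over $F$ for some $G_1$, where the integer matrix $S_1$ has $n_1=b\lceil m/a\rceil\le n-m/a+2a$ rows, $|S_1|\le2p^{a/b}$, and each column of $S_1$ has at most $2ap^{\eps/2}$ non-zero entries.

{\bf Spreading an entry.} We approximate coordinate vectors in the maximum norm by a subspace of small dimension, as in the estimates of widths of octahedra \cite{Ka}. The incidence matrix used for this is the one in \cite{D}.

Let $r=\lceil n_1^{1/a}\rceil$, and choose a prime $q$ between $\sqrt r/\ln r$ and $2\sqrt r/\ln r$. As $n_1=p^{1+o(1)}$, we have
$$
q^2=o(r),\qquad q^3\ge r,\qquad q=p^{1/(2a)+o(1)}.
$$
Let $A$ be the $r\times q^2$ matrix whose rows $A_i$ are the indicator vectors of the graphs of $r$ distinct polynomials of degree at most $2$ over $\mathbb F_q$. Then $AA^T$ has $q$ on the diagonal, and its other entries are $0$, $1$ or $2$. Put $C=(I_r\mid A)$, and let $e_i$ denote coordinate vectors.

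Given $s\in\Z$, write $s=qs_1+s_0$ with integers $|s_1|\le|s|/q$ and $|s_0|<q$. The integer vector $u=(se_i-s_1AA_i^T,\ s_1A_i^T)$ satisfies
\begin{equation}\label{flat}
Cu=se_i,\qquad \|u\|_\infty\le\max\{2|s|/q,\ q\}.
\end{equation}
By induction on $k$, every vector $s\,e_{i_1}\otimes\dots\otimes e_{i_k}$ equals $C^{\otimes k}u$ for an integer vector $u$ with
$$
\|u\|_\infty\le\max\{(2/q)^k|s|,\ q\}.
$$
Indeed, suppose that $\sum_js^{(j)}e_j$ is such a vector for the first $k-1$ factors. Solve $Cu^{(j)}=s^{(j)}e_{i_k}$ by \eqref{flat} and take $u=\sum_je_j\otimes u^{(j)}$. The summands have disjoint supports, which gives the bound.

Pad $S_1$ with zero rows so that it has $r^a$ rows. Apply this construction with $k=a$ to each non-zero entry of $S_1$, and add the results within each column. We get $S_1=C^{\otimes a}S_2$ for an integer matrix $S_2$ with
$$
(r+q^2)^a=(1+o(1))n_1\le n-m/a+o(m)
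$$
rows. Since $m/n\ge1/2$ and $2/a\le\eps/5$, for large $p$
$$
|S_2|\le2ap^{\eps/2}\max\{2(2/q)^ap^{a/b},\ q\}
\le p^{m/n-1/2+2/a+\eps/2+o(1)}\le p^{m/n-1/2+\eps}.
$$
Let $\Phi$ consist of $S_2$, the $o(m)$ binary rows made from $L$, and enough zero rows to bring the total to $n$. Its row space modulo $p$ contains the rows of $V=L+S$. So $\Phi$ is $m$-admissible, and \eqref{up} is proved. \qed

\medskip
{\bf Remark 1.} The factor $m^{m/N}$ in \eqref{low} cannot be omitted. Take $p$ odd, $N=p$, $n=m=(p+1)/2$, and $m$ rows of the classical matrix of Legendre symbols, $\phi_{ij}=\bigl(\frac{i+j}p\bigr)\equiv(i+j)^{m-1}\pmod p$. The polynomials $(X+i)^{m-1}$, $1\le i\le m$, form a basis of the polynomials of degree less than $m$, so this matrix is admissible. Here $|\Phi|=1$, and the right-hand side of \eqref{low} has order $1/\ln p$.

{\bf Remark 2.} Theorem 1 concerns admissible matrices and does not restrict other methods of recovery. Within this class some cases remain open. For $m=p^{\theta+o(1)}$ with $0<\theta<1$ and $n\sim\lambda m$, we only place the exponent of $K(m,n,p)$ between $\max\{1/\lambda-\theta/2,0\}$ and $1/\lambda$. We also do not determine the exponent in general when $m/p$ tends to a positive limit, or when $n=m$ exactly.

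\end{document}
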